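# Kernels that Permit a Binary Search for the Critical Window Width

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Binary search for the critical window width, on a geometric grid of ratio $q$, requires that a density estimate with at most $k$ modes keeps this property when the window width is multiplied by $q$. For every $k$ and $q$ we find all the continuous, unimodal, piecewise twice continuously differentiable kernels for which this holds for every sample. Some have compact support. The least possible length of the support, for given variance, is found exactly, and is attained only by an infinite convolution of powers of the cosine.

*Keywords:* DENSITY ESTIMATE; MODE; CRITICAL WINDOW WIDTH; TOTAL POSITIVITY; PÓLYA FREQUENCY FUNCTION; COMPACT SUPPORT

## 1. INTRODUCTION

Silverman (1981) showed that the number of modes of a normal kernel estimate decreases with the window width, and deduced that the width at which it falls to $k$ can be located by binary search. Later work on other kernels has been largely negative. Babaud *et al.* (1986), working with signed signals and smooth kernels, characterized the normal kernel by a related monotonicity property. Hall, Minnotte and Zhang (2004) proved that monotonicity fails for the usual compactly supported kernels, and noted that this is particularly awkward when $k\geq2$. On the other hand, Lindeberg (2016, 2023) obtained monotonicity along a geometric grid from an infinite convolution of exponential densities, which has unbounded support.

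A search for one critical width, to a given relative accuracy, involves only one value of $k$ and one grid. The results above leave open which kernels meet this weaker requirement, and whether they can have compact support. The kernels are determined in Section 2. Their construction is a finite-order version of Lindeberg's; the work lies in the converse, where no convolution relation between different window widths is assumed. In Section 3 a sharp lower bound for the support is derived from an inequality for Pólya frequency functions which appears to be new. Section 4 contains some examples.

## 2. THE CRITICAL WINDOW WIDTH ON A GRID

By a *kernel* we mean a continuous unimodal probability density $K$ which has two continuous derivatives outside a finite set $B$, at whose points $K'$ and $K''$ have finite one-sided limits. No symmetry or tail condition is imposed. For any sample $X_1,\dots,X_n$, ties being allowed, put

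$$\hat f(t;h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).$$

Let $S(g)$ be the number of sign changes of $g$, zeros being ignored. An upper bound on $S$ is preserved under pointwise limits. The estimate has at most $k$ modes when $S(\hat f')\leq 2k-1$; right derivatives are used at corners, and a flat peak counts once.

Fix an integer $k\geq1$ and a number $q>1$. Call $K$ *$(k,q)$-stable* if, for every sample and every $h$,

$$\hat f(\cdot\,;h)\text{ has at most }k\text{ modes}\ \Longrightarrow\ \hat f(\cdot\,;qh)\text{ has at most }k\text{ modes}.$$

Let $h_{\rm crit}$ be the infimum of those widths in the grid $\{q^j:j\in\mathbb Z\}$ which give at most $k$ modes. Since the data can be rescaled, stability says precisely that, for every sample, the grid widths giving more than $k$ modes are those below $h_{\rm crit}$. This is the property behind both Silverman's search and his assessment of significance from one estimate per simulated sample.

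A density $\rho$ is a *Pólya frequency density of order $r$*, or $\mathrm{PF}_r$, if $\det\{\rho(x_i-y_j)\}\geq0$ whenever $x_1<\dots<x_m$, $y_1<\dots<y_m$ and $m\leq r$.

**Theorem 1.** *A kernel is $(k,q)$-stable if and only if it is the density of*

$$\sum_{j=1}^\infty q^{-j}Z_j, \tag{1}$$

*where the $Z_j$ are independent with a common $\mathrm{PF}_{2k}$ density $\rho$. Every such $\rho$ gives a kernel, which is log-concave and infinitely differentiable.*

**Corollary.** *A $(k,q)$-stable kernel is $(j,q)$-stable for all $j\leq k$. A kernel which, for a single $k$, is $(k,q)$-stable for values of $q$ arbitrarily close to 1 is a normal density.*

Thus even the statement that unimodal estimates remain unimodal at all larger widths holds for no kernel but the normal.

The rest of this section is devoted to the proofs. We use the following standard facts; for (a) and (b) see Karlin (1968).

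(a) If $\rho$ is $\mathrm{PF}_r$ and $g$ is bounded and continuous with $S(g)\leq r-1$, then $S(\rho*g)\leq S(g)$. Convolutions of $\mathrm{PF}_r$ densities are $\mathrm{PF}_r$. The $\mathrm{PF}_2$ densities are the log-concave ones.

(b) The $N(0,\delta^2)$ density $\phi_\delta$ is $\mathrm{PF}_r$ for every $r$. If $g$ is bounded, continuous and not identically zero, then $\phi_\delta*g$ has at most $S(g)$ zeros, counted with multiplicity.

(c) A weak limit of laws with log-concave densities is a point mass or has a log-concave density. Such densities have exponentially bounded tails, and their cumulants satisfy $|\kappa_j|\leq C_j\kappa_2^{j/2}$ for $j\geq3$, with universal constants $C_j$.

Write $L(t)=q^{-1}K(t/q)$, and let a tilde denote the Fourier transform.

*Sufficiency.* The series (1) converges, and its law is log-concave by (a) and (c). Since $\rho$ has bounded variation, $\tilde\rho(\omega)=O(|\omega|^{-1})$. Hence $\tilde K(\omega)=\prod_j\tilde\rho(q^{-j}\omega)$ decreases faster than any power, and $K$ has bounded derivatives of all orders. From (1) we have $L=\rho*K$, so that $\hat f'(\cdot\,;q)=\rho*\hat f'(\cdot\,;1)$. Stability follows from (a) and a change of scale.

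*Necessity.* Suppose that $K$ is $(k,q)$-stable, and translate it to have a mode at 0. We first pass from samples to signed functions. Let $\mathcal U$ be the class of functions of bounded variation which equal a positive constant near $-\infty$ and a negative constant near $+\infty$. For $u\in\mathcal U$, the function $K*u$ is continuously differentiable. Call a finite set *generic* if no two of its points differ by an element of $B-B$.

**Lemma.** *If $u\in\mathcal U$, and the zeros of $K*u$ are simple and form a generic set of $p\leq2k-1$ points, then $S(L*u)\leq2k-1$.*

*Proof.* Let $u=\alpha$ on $(-\infty,-R]$ and $u=-\beta$ on $[R,\infty)$. For large negative $a$, choose $b>R$ with $\int_a^bu=0$; then $b\to\infty$ as $a\to-\infty$. Put $\mu(x)=\int_a^xu$ on $[a,b]$ and $\mu=0$ elsewhere. This function is Lipschitz, and positive on $(a,b)$.

Let $F=K*\mu$, so that $F'=K*(u1_{[a,b]})$ and

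$$F''(t)=(K*u)'(t)+\alpha K(t-a)+\beta K(t-b).$$

As $a\to-\infty$, therefore, $F'\to K*u$ and $F''\to(K*u)'$ locally uniformly. If $R'>R$ and $a\leq t\leq-R'$, then

$$F'(t)\geq\alpha\int_{R-R'}^0K-\sup|u|\int_{-\infty}^{R-R'}K,$$

which is positive for a large $R'$ independent of $a$. Similarly $F'<0$ on $[R',b]$. So, for all large negative $a$, the function $F'$ has exactly $p$ zeros $t_1,\dots,t_p$ in $[a,b]$, they are simple and generic, and the points $t_i-y$ $(y\in B)$ are distinct points of $(a,b)$. Fix such an $a$, and multiply $u$ by a constant to make $\mu$ a probability density.

We now replace $\mu$ by a sample, taking care that the corners of $K$ create no modes. Let $J_y$ be the jump of $K'$ at $y\in B$, and put $A_i=\sum_yJ_y\mu(t_i-y)$. For small $\eta>0$, modify $\mu$ on each interval of centre $t_i-y$ and radius $\eta$, as follows.

(i) If $A_iF''(t_i)>0$, move the mass of the interval to its centre.

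(ii) Otherwise, divide the mass equally between its two ends.

Take $n\geq\eta^{-2}$, and let $X_l$ be the $(l-\frac12)/n$ quantile of the modified distribution. Let $D$ be the empirical distribution function minus that of $\mu$. Then $D$ vanishes outside $[a,b]$ and is $O(\eta^2)$ outside the modified intervals. For $0<|s|<1$,

$$D(t_i-y+\eta s)=\eta\,\mu(t_i-y)\,d_i(s)+O(\eta^2),$$

where $d_i(s)=\operatorname{sgn}s-s$ in case (i) and $d_i(s)=-s$ in case (ii). Integration by parts gives

$$\hat f'(t;1)=F'(t)+\sum_{y\in B}J_yD(t-y)+\int K''(t-x)D(x)\,dx, \tag{2}$$

and the integral is $O(\eta^2)$ uniformly on $[a,b]$.

Thus $\hat f'-F'=O(\eta)$ on $[a,b]$. In a small fixed neighbourhood of $t_i$ this improves to $O(\eta^2)$ when $|t-t_i|>\eta$, because the centres of the modified intervals are distinct. Since the zeros of $F'$ are simple, $\hat f'$ has the sign of $F'$ on $[a,b]$ outside the windows $|t-t_i|\leq\eta$, once $\eta$ is small.

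Consider the $i$th window. In case (i), uniformly for $0<|s|<1$,

$$\eta^{-1}\hat f'(t_i+\eta s;1)\to\operatorname{sgn}(s)\{F''(t_i)|s|+A_i(1-|s|)\}$$

as $\eta\to0$. The expression in braces has the sign of $F''(t_i)$ and is bounded away from zero. In case (ii), no $t-X_l$ belongs to $B$ when $|t-t_i|<\eta$. By weak convergence of the sample to $\mu$, uniformly for such $t$,

$$\hat f''(t;1)\to\int K''(t_i-x)\mu(x)\,dx=F''(t_i)-A_i,$$

which is non-zero and has the sign of $F''(t_i)$. In either case $\hat f'$ changes sign exactly once across the window. The finitely many points omitted do not matter, since $\hat f'$ is right continuous.

Unimodality of $K$ gives $\hat f'\geq0$ to the left of $a$ and $\hat f'\leq0$ to the right of $b$. Hence $S\{\hat f'(\cdot\,;1)\}=p$, and stability gives $S\{\hat f'(\cdot\,;q)\}\leq2k-1$. By (2) with $L$ in place of $K$, $\hat f'(\cdot\,;q)\to L*(u1_{[a,b]})$ pointwise as $\eta\to0$. Restoring the scale of $u$ and letting $a\to-\infty$ proves the lemma. ∎

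The lemma will be applied three times. Write $T(t)=\int_t^\infty K$, let $C_0$ be the space of continuous functions vanishing at infinity, and let $\psi$ denote a smooth function of compact support.

*Step 1: $L=\rho*K$ for a probability measure $\rho$.* We claim that

$$\sup|L*\psi|\leq\sup|K*\psi|\quad\text{for all }\psi. \tag{3}$$

If not, translating $\psi$ and multiplying it by a constant gives $\sup|K*\psi|=\theta<1$ and $L*\psi(0)<-1$. Put

$$u(x)=-\operatorname{sgn}x+\sum_{j=1}^k\psi(x+jN).$$

Then $K*u$ is the sum of $2T-1$ and $k$ translates of $K*\psi$. The function $2T-1$ decreases from 1 to $-1$ and has one zero, which is simple. As $N\to\infty$, the sum of the translates is bounded in modulus by $\theta+o(1)$, and tends to zero locally uniformly together with its derivative. So for large $N$, $K*u$ has just one zero, and it is simple. But $L*u$ is then negative at $-N,\dots,-kN$ and positive at $-\frac12N,\dots,-(k+\frac12)N$. This gives $2k$ sign changes, contrary to the lemma.

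By (3), $K*\psi\mapsto L*\psi(0)$ is a well-defined linear functional of norm at most 1 on a subspace of $C_0$. The Hahn–Banach and Riesz theorems give a signed measure $\rho$, of total variation at most 1, such that $L*\psi(0)=\rho*K*\psi(0)$ for all $\psi$. Hence $L=\rho*K$. Integration shows that $\rho$ has total mass 1, so it is a probability measure.

*Step 2: $K$ has exponentially bounded tails.* By taking $k$ tall, widely spaced blocks, choose a step function $w\geq0$ with compact support in $[0,\infty)$, and a number $W$, such that $L*w$ is alternately below 1 and above 2 at $2k+1$ increasing points of $[0,qW]$. We claim that

$$2T(s+W)\leq T(s)+T(qs)\qquad(s>0). \tag{4}$$

Suppose that this fails at $s$. Put $\varepsilon=T(s)-T(s+W)$ and $c=T(s+W)-\varepsilon$, so that $T(qs)<c<1$. Also $\varepsilon>0$, since otherwise unimodality would give $T(s)=0$. Define $u\in\mathcal U$ by $u(x)=1_{\{x<0\}}-c-\varepsilon w(x-qs)$. Then

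$$K*u(t)=T(t)-c-\varepsilon\,(K*w)(t-qs).$$

This is positive near $-\infty$ and negative for $t\geq qs$. For $t<qs$ its derivative is at most $-K(t)$, because $K*w$ is non-decreasing on the negative axis. Moreover $K(t)>0$ at any zero of $K*u$: if $K(t)=0$, then $K*u(t)=1-c$ when $t<0$, and $K*u(t)\leq-c$ when $t>0$. So there is just one zero, and it is simple.

On the other hand,

$$L*u(t)=T(t/q)-c-\varepsilon\,(L*w)(t-qs),$$

and $\varepsilon\leq T(t/q)-c\leq2\varepsilon$ for $qs\leq t\leq q(s+W)$. Hence $S(L*u)\geq2k$. This contradiction proves (4).

Choose $\gamma$ and $s_0$ with $e^{-\gamma W}=\frac34$ and $e^{-\gamma(q-1)s_0}=\frac12$, and put $E(x)=e^{\gamma(s_0+W-x)}$. For $s\geq s_0$ we have $qs>s+W$ and $E(s)+E(qs)\leq2E(s+W)$. So $G=T-E$ satisfies (4) for $s\geq s_0$. Also $G\leq0$ on $(-\infty,s_0+W]$, and $G\to0$ at $+\infty$. If $G$ had a positive maximum, (4) would fail for $G$ when $s+W$ is the largest maximizer. Hence $T\leq E$. The left tail is treated by reflection.

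*Step 3: $\rho$ has a $\mathrm{PF}_{2k}$ density.* Put $r=2k$. By Step 2, $\tilde K$ is analytic near the real axis, and so has isolated zeros. A finite signed measure annihilating every $K*\psi$ therefore has zero Fourier transform. Thus the functions $K*\psi$ are dense in $C_0$. On convolving with a smooth approximate identity of compact support, we see that a function which lies in $C_0$ together with its derivative can be approximated by them uniformly, together with its derivative.

We deduce that

$$v\in C_0,\quad S(v)\leq r-1\quad\Longrightarrow\quad S(\rho*v)\leq r-1. \tag{5}$$

We may suppose that the first sign taken by $v$ is positive. Given $\varepsilon>0$, there is a generic set $z_1<\dots<z_{r-1}$ such that $v(t)\prod_i(z_i-t)>0$ wherever $|v(t)|\geq\varepsilon$. To obtain it, take a zero at each sign change of $v$, add points far to the right as necessary, and perturb slightly.

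Let $\chi$ be a smooth function with $|\chi|\leq1$ which has the sign of this product, has simple zeros at the $z_i$, and equals $\mp1$ near $\pm\infty$. The ratio $(|v|-\varepsilon)_+/|\chi|$, taken to be zero at the $z_i$, is continuous and has compact support. Approximate it within $\varepsilon$ by a smooth positive function which is constant outside a bounded interval, and multiply by $\chi$. The result is a smooth $g\in\mathcal U$, within $2\varepsilon$ of $v$, whose zeros are the $z_i$ and are simple.

Now approximate $g-K*g$ and its derivative by $K*\psi$ and its derivative, and put $u=g+\psi$. If the approximation is close enough, $u$ satisfies the conditions of the lemma and $|K*u-v|\leq3\varepsilon$. So $L*u=\rho*K*u$ has at most $r-1$ sign changes and lies within $3\varepsilon$ of $\rho*v$. Letting $\varepsilon\to0$ proves (5).

Let $\Lambda=\rho*\phi_\delta=\phi*\rho*\phi$, where $\phi=\phi_{\delta/\sqrt2}$. A non-trivial combination $v=\sum_{j=1}^rc_j\phi(\cdot-y_j)$ of distinct translates is a positive function times a sum of $r$ real exponentials, so $S(v)\leq r-1$. Also $\rho*v\not\equiv0$, since $\tilde v$ is analytic and $\tilde\rho\neq0$ near the origin. By (5) and (b), $\sum_jc_j\Lambda(\cdot-y_j)$ has at most $r-1$ zeros.

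It follows that the determinant $\det\{\Lambda(x_i-y_j)\}$ of order $r$ never vanishes on the connected set of increasing $x$ and $y$. It is positive when $x_i=y_i$ and these points are far apart, and hence is always positive. Letting $x_r=y_r\to\infty$ shows that the determinants of order $r-1$ are non-negative, and so on downwards; compare Khare (2020, Theorem E). Thus $\Lambda$ is $\mathrm{PF}_r$.

The measure $\rho$ is not a point mass, since $\sup L<\sup K$. By (c) it has a log-concave density. As $\delta\to0$, $\Lambda$ converges everywhere to a version of this density, which is therefore $\mathrm{PF}_r$. Iterating $\tilde K(q\omega)=\tilde\rho(\omega)\tilde K(\omega)$ gives (1), and completes the proof of Theorem 1. ∎

The first part of the corollary is immediate. For the second, if $K$ has cumulants $\kappa_j$ then $\rho$ has cumulants $(q^j-1)\kappa_j$. By (c),

$$(q^j-1)|\kappa_j|\leq C_j\{(q^2-1)\kappa_2\}^{j/2}.$$

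Letting $q\downarrow1$ gives $\kappa_j=0$ for $j\geq3$, so that $K$ is normal. ∎

When $k=1$, the passage from (5) to log-concavity is essentially the theorem of Ibragimov (1956) on strong unimodality. Some restriction on the singularities of $K$ is needed in Theorem 1: with a density proportional to $(1-|t|^{1/2})_+$, the modes are the distinct observations, whatever the window width.

## 3. THE SHORTEST POSSIBLE SUPPORT

For an integer $r\geq2$, let $\rho_r$ be the density proportional to $\cos^{r-2}x$ on $(-\frac12\pi,\frac12\pi)$ and zero elsewhere. Schoenberg (1955) proved that $\rho_r$ is $\mathrm{PF}_r$; see also Khare (2020, Theorem 1.5). Let $K_{k,q}$ be the density of (1) when $\rho=\rho_{2k}$. By Theorem 1 this is a $(k,q)$-stable kernel, and its support has length $\pi/(q-1)$.

**Theorem 2.** *If a $(k,q)$-stable kernel has variance $\sigma^2$ and support of length $\ell$, then*

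$$\frac{\ell^2}{\sigma^2}\ \geq\ \frac{q+1}{q-1}\cdot\frac{2\pi^2}{\sum_{j\geq k}j^{-2}}. \tag{6}$$

*Equality holds if and only if the kernel is $K_{k,q}$, apart from location and scale.*

Since $\sum_{j\geq k}j^{-2}<(k-\frac12)^{-1}$, the bound exceeds $\pi^2(2k-1)(q+1)/(q-1)$, to which it is asymptotic for large $k$. A search with small relative error $\varepsilon$ therefore needs a support of order $\sqrt{k/\varepsilon}$ standard deviations. No kernel of compact support serves for all $k$, however coarse the grid.

Schoenberg showed that $\rho_r$ is extremal for the location of the zeros of the Laplace transform. Theorem 2 rests on a different extremal property, which concerns the density itself.

**Theorem 3.** *Let $r\geq2$, and let $\rho$ be a $\mathrm{PF}_r$ density with support $[-\frac12\pi,\frac12\pi]$. Then $\rho(x)/\cos^{r-2}x$ is log-concave on $(-\frac12\pi,\frac12\pi)$. The variance of $\rho$ is at most $2\sum_{j\geq0}(r+2j)^{-2}$, with equality if and only if $\rho=\rho_r$ almost everywhere.*

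To deduce Theorem 2, suppose that $\ell$ is finite. The relation $L=\rho*K$ shows that $\rho$ has support of length $(q-1)\ell$ and variance $(q^2-1)\sigma^2$. Theorem 3 with $r=2k$ gives, after rescaling,

$$(q^2-1)\sigma^2\leq\frac{(q-1)^2\ell^2}{2\pi^2}\sum_{j\geq k}j^{-2}.$$

This is (6), and the case of equality carries over.

It remains to prove Theorem 3. Certain determinants formed from $\rho$ satisfy the classical Toda equations, and we compare them with an explicit solution. The comparison follows Ahlfors' (1938) proof of the Schwarz lemma; for maximum principles for Toda systems in geometry, see Li and Mochizuki (2020).

*The equations.* The first assertion of the theorem is contained in (a) if $r=2$, so take $r\geq3$. The density $\Lambda=\rho*\phi_\delta=\phi*\rho*\phi$ is smooth and $\mathrm{PF}_r$. Put $\tau_0=1$ and

$$\tau_m(x)=\det\{(-1)^j\Lambda^{(i+j)}(x)\}_{i,j=0}^{m-1}.$$

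Dividing $\det\{\Lambda(x_i-y_j)\}$ by the two Vandermonde determinants, and letting $x_i\to x$ and $y_j\to0$, shows that $\tau_m\geq0$ for $m\leq r$.

These inequalities are strict. Otherwise some non-trivial combination

$$\sum_{j<m}c_j\Lambda^{(j)}=\phi*\rho*\sum_{j<m}c_j\phi^{(j)}$$

would have a zero of multiplicity at least $m$. The last sum is $\phi$ times a non-zero polynomial of degree less than $m$. As in Step 3, its convolution with $\rho$ is not identically zero. So (a) and (b) allow at most $m-1$ zeros, a contradiction.

Put $a_m=-(\log\tau_m)''$, so that $a_0=0$. Sylvester's determinant identity gives $\tau_m\tau_m''-(\tau_m')^2=-\tau_{m+1}\tau_{m-1}$. Hence

$$a_m=\tau_{m+1}\tau_{m-1}/\tau_m^2>0\qquad(1\leq m\leq r-1), \tag{7}$$

and consequently

$$(\log a_m)''=2a_m-a_{m+1}-a_{m-1}\qquad(1\leq m\leq r-2). \tag{8}$$

Fix $0<\lambda<1$. On $|x|<\pi/(2\lambda)$, the functions

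$$b_m(x)=m(r-1-m)\lambda^2\sec^2\lambda x\qquad(0\leq m\leq r-1)$$

also satisfy (8), both sides being $2\lambda^2\sec^2\lambda x$. Note that $b_0=b_{r-1}=0$.

*The boundary values.* We show that the $a_m$ are large at suitable points just outside the support of $\rho$. Let $Y_x$ have the log-concave density proportional to $\rho(y)\phi_\delta(x-y)$. Differentiation gives

$$\frac{d}{dx}E(Y_x)=\frac{\operatorname{var}(Y_x)}{\delta^2},\qquad \delta^j(\log\Lambda)^{(j)}(x)=\frac{\kappa_j(Y_x)}{\delta^j}-1_{\{j=2\}}\quad(j\geq2).$$

Fix $\frac12\pi<\xi_1<\xi_2<\pi/(2\lambda)$. As $\delta\to0$, both $E(Y_{\xi_1})$ and $E(Y_{\xi_2})$ tend to $\frac12\pi$. By the mean value theorem there are points $x_+=x_+(\delta)$ in $(\xi_1,\xi_2)$ with $\operatorname{var}(Y_{x_+})/\delta^2\to0$. By (c), $\delta^j(\log\Lambda)^{(j)}(x_+)$ tends to $-1$ for $j=2$ and to 0 for $j\geq3$. These are the values for the standard normal density.

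Now $\tau_m/\Lambda^m$ is a polynomial in the derivatives of $\log\Lambda$, in each term of which the orders of the derivatives sum to $m(m-1)$. By the limiting formula for $\tau_m$ above, it is unchanged when $\Lambda(x)$ is multiplied by $e^{cx}$, and so it does not involve the first derivative. Hence $\delta^{m(m-1)}\tau_m/\Lambda^m$, evaluated at $x_+$, tends to its standard normal value $\prod_{j<m}j!$. By (7), $\delta^2a_m(x_+)\to m$.

The same argument gives points $x_-$ in $(-\xi_2,-\xi_1)$. Since the $b_m$ are bounded on $[-\xi_2,\xi_2]$, for all small $\delta$ we have

$$a_m(x_\pm)>b_m(x_\pm)\qquad(1\leq m\leq r-2). \tag{9}$$

*The comparison.* Let $\theta$ be the minimum of $a_m(x)/b_m(x)$ over $1\leq m\leq r-2$ and $x_-\leq x\leq x_+$, and suppose that $\theta<1$. By (9), the minimum is attained for some $m$ at an interior point, where $(\log a_m)''\geq(\log b_m)''$. At that point $a_m=\theta b_m$ and $a_{m\pm1}\geq\theta b_{m\pm1}$; the latter inequalities hold also for the indices $0$ and $r-1$. So (8) gives

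$$(\log a_m)''\leq\theta(2b_m-b_{m+1}-b_{m-1})=\theta(\log b_m)''<(\log b_m)'',$$

a contradiction.

Thus $a_1\geq b_1$, which says that $\Lambda(x)/\cos^{r-2}\lambda x$ is log-concave on $[x_-,x_+]$. Letting $\delta\to0$ and then $\lambda\to1$ proves the first assertion.

*The variance.* Let $r\geq2$. By Cauchy's beta integral and the product formula for the gamma function, the moment generating function of $\rho_r$ is

$$M(s)=\frac{\Gamma(r/2)^2}{|\Gamma\{(r+is)/2\}|^2}=\prod_{j\geq0}\Big\{1+\frac{s^2}{(r+2j)^2}\Big\}.$$

The tilted density $g_s(x)=e^{sx}\rho_r(x)/M(s)$ therefore has variance

$$(\log M)''(s)=2\sum_{j\geq0}\frac{(r+2j)^2-s^2}{\{(r+2j)^2+s^2\}^2}\leq2\sum_{j\geq0}(r+2j)^{-2},$$

with equality only at $s=0$.

The mean of $g_s$ takes every value in $(-\frac12\pi,\frac12\pi)$, so we may choose $s$ to make it equal to the mean of $\rho$. We finish with a standard crossing argument (see Whitt, 1985). Since $\rho/g_s$ is log-concave, the set where $\rho\geq g_s$ in $(-\frac12\pi,\frac12\pi)$ is an interval, with ends $c$ and $d$ say. Then

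$$\operatorname{var}(\rho)-\operatorname{var}(g_s)=\int(x-c)(x-d)\{\rho(x)-g_s(x)\}\,dx\leq0,$$

with equality only if $\rho=g_s$ almost everywhere. This completes the proof of Theorem 3. ∎

## 4. SOME EXAMPLES

Table 1 gives the bound (6), expressed as a half-length, for the four values of $k$ considered by Silverman (1981) in his analysis of the chondrite data.

TABLE 1

*Least half-length of the support of a $(k,q)$-stable kernel, in standard deviations*

| *Number of modes* $k$ | $q=2$ | $q=1.25$ | $q=1.1$ | $q=1.01$ |
|:-:|:-:|:-:|:-:|:-:|
| 1 | 3.0 | 5.2 | 7.9 | 24.6 |
| 2 | 4.8 | 8.3 | 12.7 | 39.2 |
| 3 | 6.1 | 10.6 | 16.2 | 50.1 |
| 4 | 7.2 | 12.5 | 19.1 | 59.1 |

The first entry is exactly 3. It is attained by the density of $\sum2^{-j}U_j$, with the $U_j$ independent and uniform on $[-1,1]$, a function which goes back to Jessen and Wintner (1935). With this kernel, doubling the window width never destroys unimodality. With any kernel of the same variance and shorter support, there is a sample for which it does.

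The Epanechnikov, triangular, biweight, triweight and Laplace kernels are not infinitely differentiable, and Student kernels are not log-concave. None of them is therefore stable for any $k$ or $q$. For each of these kernels, and however large $q$ may be, some sample gives at most $k$ modes at width $h$ and more than $k$ modes at width $qh$.

The logistic kernel is intermediate. Here $\tilde K(\omega)=\pi\omega/\sinh\pi\omega$, and $\tilde K(q\omega)/\tilde K(\omega)$ is the transform of the density proportional to

$$\{\cosh(x/q)+\cos(\pi/q)\}^{-1}.$$

The second derivative of $\log(\cosh x+c)$ is $(1+c\cosh x)/(\cosh x+c)^2$, so this density is log-concave exactly when $q\geq2$. A logistic kernel estimate which is unimodal at width $h$ is thus unimodal at every width from $2h$ upwards, and the factor 2 cannot be reduced.
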